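# Optimal periodic four- and eight-neighbor discretizations of the Mumford–Shah functional

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finite difference discretizations of the Mumford–Shah functional measure the length of edges anisotropically. Hohm, Storath and Weinmann reduce the anisotropy to about three percent by using eight directions, each of which costs their algorithm one sweep of univariate problems. We determine how much can be gained by letting the nonnegative jump penalties vary periodically over the planar pixel grid. For the four- and the eight-neighborhood and for every period lattice, we describe exactly which limiting length functionals occur, and we construct weights for each of them. For rows and columns with period $T$, the least ratio between the largest and the smallest cost per unit length is exactly $1/\cos(\frac12\operatorname{arccot}(T-1))$. We also give a lower bound for every finite neighborhood system. For scalar images and quadratic variation, explicit $3\times3$ weights on rows and columns have the same Γ-limit as the eight-direction discretization, and every larger period permits a more isotropic limit.

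Keywords: Mumford–Shah functional, anisotropy, finite differences, periodic homogenization, Farey fractions

## 1. Introduction

Edge preserving regularization of an inverse problem requires a measure for the size of the edge set. The Mumford–Shah model uses the Euclidean length:

$$\min_{u,C}\ \gamma\,\mathrm{length}(C)+\alpha\int_{\Omega\setminus C}|\nabla u|^2\,dx+d(H(u),f).$$

Here $H$ is the imaging operator and $f$ is the data. On a pixel grid, the length turns into an integral $\int_C\varphi(\nu)$ which depends on the unit normal $\nu$ of $C$. This favors certain orientations and causes block artifacts. We measure the effect by the *anisotropy*

$$A(\varphi)=\max_{|\nu|=1}\varphi(\nu)\Big/\min_{|\nu|=1}\varphi(\nu),$$

with $A(\varphi)=\infty$ if the minimum vanishes. Equal weights on rows and columns give $A=\sqrt2$.

The usual remedy is a larger neighborhood [2, 6, 13]. Hohm, Storath and Weinmann [11] use axial, diagonal and knight-move differences and reach $A\approx1.0275$. Their splitting method solves one family of univariate problems per direction, so this takes eight families instead of two.

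Another remedy is to let the weights vary in space. Braides and Kreutz [3] showed that large classes of norms can be approximated as the period tends to infinity. For graph distances, Pach, Pollack and Spencer [12] obtained arbitrarily small distortion on the grid, and aperiodic constructions with a Euclidean limit are given in [4, 5]. The closest work is that of Chambolle and Kreutz [7], who consider a fixed period. They derive a finite cell formula for $\varphi$, and they show that its Wulff shape is a polytope with at most $3^N$ vertices, where $N$ is the number of interactions per cell. They also give a 2-periodic example and search numerically for weights of small anisotropy. To our knowledge, neither the attainable densities nor the least anisotropy have been determined for a general fixed period.

In this paper, we solve both problems for the four- and the eight-neighborhood in the plane, with nonnegative weights. Our results are as follows.

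1. The $T$-periodic weights on rows and columns produce exactly the same densities as constant weights on *all* integer vectors $b$ with $\|b\|_1\le T$. For the eight-neighborhood, the condition is $\|b\|_\infty\le T$. An analogous description holds for every period lattice (theorem 2.1).
2. The least anisotropies for these two neighborhoods are $\rho(T-1)$ and $\rho(T)$ (theorem 2.5), where
$$\rho(\kappa)=\frac1{\cos(\frac12\operatorname{arccot}\kappa)}=1+\frac1{8\kappa^2}+O(\kappa^{-4}).$$
3. Over all period cells with at most $M$ pixels, the least values of $A-1$ are asymptotic to $1/(8M)$ and $1/(16M)$. For the knight-move system, $A-1\ge(1-o(1))/(48M)$ (theorem 2.6).
4. For scalar images and quadratic variation, the discretization of [11] has the same Γ-limit as an explicit 3-periodic discretization on rows and columns (corollary 3.1).

The main difficulty is the construction. A cell has only $2T^2$ axial edges. It must carry of the order of $T^2$ directions, most of them by paths with of the order of $T^2$ edges. These paths overlap heavily, and the density is in general only superadditive in the weights. We therefore route all paths of a sector according to one ordering of the pixels, which forces their contributions to add up exactly.

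Several ingredients have precedents. Counting crossings with curves is the Cauchy–Crofton idea of [2]. Simple cycles govern the stable norm of a graph [1], and section 2.2 is a flow version of that observation. Layered weights appear in [4], and orderings of whole diagonals in [8]. The ordering inside a diagonal, and its relation to primitive lattice points in a triangle, is close to the work of Curran and Witte [10] on Hamilton paths. The counting function in lemma 2.2 was suggested by the three-distance theorem.

Section 2 contains the general results, and section 3 applies them to the framework of [11].

## 2. Proposed periodic discretizations and their optimality

We state the characterization in section 2.1 and prove it in sections 2.2 and 2.3. We minimize the anisotropy for square periods in section 2.4 and over all period lattices in section 2.5. Section 2.6 treats the Γ-limit, and section 2.7 collects the construction in an algorithm.

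### 2.1. Periodic weights and their length density

A *neighborhood system* is a set $\mathcal N=\{a_1,\dots,a_S\}\subset\mathbb Z^2$ of $S\ge2$ pairwise linearly independent vectors. We write $\nabla_au=u(\cdot+a)-u$. Let $\Lambda\subset\mathbb Z^2$ be a sublattice of finite index $M$, and put $G=\mathbb Z^2/\Lambda$. *Weights* are $\Lambda$-periodic functions $w_s:\mathbb Z^2\to[0,\infty)$, where $w_s(x)$ belongs to the edge from $x$ to $x+a_s$. We call them $T$-periodic if $\Lambda=T\mathbb Z^2$.

At mesh size $h$, with constants $\gamma,\alpha_s>0$, we consider the regularizer

$$F_h(u)=\sum_{s=1}^S\sum_x\min\big(\gamma h\,w_s(x),\ \alpha_s|\nabla_{a_s}u(x)|^2\big).\tag{1}$$

The regularizer of [11] with quadratic variation is the case $w_s\equiv\omega_s$, $\alpha_s=\alpha\omega_s$.

Let $V_\nu$ be the set of $v:\mathbb Z^2\to\mathbb R$ for which $v-\langle\nu,\cdot\rangle$ is $\Lambda$-periodic. The *length density* of the weights is

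$$\varphi_w(\nu)=\min_{v\in V_\nu}\frac1M\sum_{x\in G}\sum_{s=1}^S w_s(x)|\nabla_{a_s}v(x)|.\tag{2}$$

This is the cell formula of [7, proposition 2.6] for the cost per unit length of a long edge with normal $\nu$. In section 2.6 we check that, for positive weights, it is also the length density of the Γ-limit of (1). For constant weights, (2) gives $\sum_s\omega_s|\langle a_s,\nu\rangle|$.

We denote by $\mathcal D(\mathcal N,\Lambda)$ the set of all densities (2). For a finite set $X\subset\mathbb R^2$, we put

$$\mathcal Z(X)=\Big\{\sum_{b\in X}c_b|\langle b,\cdot\rangle|:\ c_b\ge0\Big\}.$$

After changing signs and reordering, we may assume that $a_1,\dots,a_S,a_{S+1}:=-a_1$ run counterclockwise through a half turn. We call $\mathcal N$ *unimodular* if $\det(a_s,a_{s+1})=1$ for all $s$. We set

$$\Delta_s=\operatorname{conv}\{0,a_s,a_{s+1}\},\qquad P=\bigcup_s(\Delta_s\cup-\Delta_s),\qquad K=\operatorname{conv}P.$$

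The three standard systems are unimodular:

$$\begin{aligned}
\mathcal N_4&=\{(1,0),(0,1)\},\qquad \mathcal N_8=\{(1,0),(1,1),(0,1),(-1,1)\},\\
\mathcal N_{16}&=\{(1,0),(2,1),(1,1),(1,2),(0,1),(-1,2),(-1,1),(-2,1)\}.
\end{aligned}$$

The last one is the knight-move system of [11, 13]. (Formula (3) of [11] lists two of the knight directions twice; we use the four distinct ones, as in [13].) For $\mathcal N_4$ and $\mathcal N_8$, the set $P=K$ is the unit ball of $\|\cdot\|_1$ and $\|\cdot\|_\infty$, respectively.

**Theorem 2.1.** *Let $\Lambda\subset\mathbb Z^2$ have index $M$.*

*(i) For every neighborhood system, $\mathcal D(\mathcal N,\Lambda)\subset\mathcal Z(\Lambda\cap MK)$.*

*(ii) For every unimodular system, $\mathcal Z(\Lambda\cap MP)\subset\mathcal D(\mathcal N,\Lambda)$.*

*In particular,*

$$\mathcal D(\mathcal N_4,\Lambda)=\mathcal Z(\{b\in\Lambda:\|b\|_1\le M\}),\qquad \mathcal D(\mathcal N_8,\Lambda)=\mathcal Z(\{b\in\Lambda:\|b\|_\infty\le M\}).$$

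For $\Lambda=T\mathbb Z^2$ we have $\Lambda\cap MK=T(\mathbb Z^2\cap TK)$, and likewise for $P$. This gives the formulation in the introduction. It also shows that long differences can always be traded for a longer period: if $\|a_s\|_1\le R$ for all $s$ and an integer $R$, then every $T$-periodic density on $\mathcal N$ is an $RT$-periodic density on rows and columns.

### 2.2. The directions permitted by a period

We prove theorem 2.1(i). A *circulation* is a family of real $\Lambda$-periodic functions $z_s$ with $\sum_s(z_s(x)-z_s(x-a_s))=0$ for all $x$. Its mean is $\bar z=M^{-1}\sum_{x\in G}\sum_sz_s(x)a_s$. Summation by parts gives

$$\frac1M\sum_{x\in G}\sum_sz_s(x)\nabla_{a_s}v(x)=\langle\nu,\bar z\rangle\qquad(v\in V_\nu).\tag{3}$$

By linear programming duality, as in [7], $\varphi_w$ is the support function of

$$W=\{\bar z:\ z\text{ is a circulation with }|z_s|\le w_s\text{ for all }s\}.\tag{4}$$

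This is a centrally symmetric polygon, possibly a segment or a point. It is therefore a Minkowski sum of centered segments parallel to its sides, where a segment counts as its own side. So it suffices to show that each side is parallel to a nonzero vector of $\Lambda\cap MK$.

Consider a side with outer normal $\nu$ and endpoints $\bar z\ne\bar z'$, where $z,z'$ are admissible in (4). Let $v$ minimize (2). Since $\langle\nu,\bar z\rangle=\langle\nu,\bar z'\rangle=\varphi_w(\nu)$, identity (3) forces

$$z_s(x)=z'_s(x)=w_s(x)\operatorname{sign}\nabla_{a_s}v(x)\quad\text{whenever }\nabla_{a_s}v(x)\ne0.$$

Hence $z-z'$ is supported on edges along which $v$ is constant.

Like every circulation on the finite multigraph with vertex set $G$, the difference $z-z'$ is a linear combination of simple cycles in its support. Its mean is nonzero, so one of these cycles lifts to a path in $\mathbb Z^2$ with displacement $b\in\Lambda\setminus\{0\}$. The path has at most $M$ steps, each in $\pm\mathcal N$, so $b\in MK$. Since $v$ is constant along the path, $\langle\nu,b\rangle=0$. Thus the side is parallel to $b$. □

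### 2.3. Construction of the weights

We now prove theorem 2.1(ii). Let $B_s$ consist of the primitive vectors of the lattice $\Lambda$ that lie in $M\Delta_s$ and are parallel to neither $a_s$ nor $a_{s+1}$. Put $B=\bigcup_sB_s$. Every member of $\mathcal Z(\Lambda\cap MP)$ has the form

$$\psi=\sum_{s=1}^S\omega_s|\langle a_s,\cdot\rangle|+\sum_{b\in B}c_b|\langle b,\cdot\rangle|,\qquad\omega_s,c_b\ge0.\tag{5}$$

We represent the first sum by constant weights, and each term of the second sum by a path.

*2.3.1. Nested routing rules.* Fix $s$. By unimodularity, we may use integer coordinates in which $a_s=e_1$ and $a_{s+1}=e_2$. This change preserves determinants.

We write $[j,y]$ for the point $(j-y,y)$. The points with a given $j$ form a *layer*, which we order by $y$. In Hermite normal form, $\Lambda$ has a basis $[k,r],[0,L]$ with $k,L\ge1$ and $kL=M$. The points $[j,y]$ with $0\le j<k$ and $0\le y<L$ represent $G$. We give them the rank

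$$\operatorname{rk}[j,y]=jL+y,$$

and we extend the rank $\Lambda$-periodically. For an integer $t$, we define the routing rule

$$\pi_t(x)=\begin{cases}x+e_2,&\text{if }\operatorname{rk}x<t,\\x+e_1,&\text{otherwise.}\end{cases}$$

It commutes with translations by $\Lambda$. It maps each layer to the next one and increases $y$ by $0$ or $1$. Hence it weakly preserves the order within layers.

The next lemma shows that these rules reach every direction in $B_s$.

**Lemma 2.2.** *For each $b=(b_1,b_2)\in B_s$, there are an integer $t_b$ and a point $x_b\in\mathbb Z^2$ with $\pi_{t_b}^{\,b_1+b_2}(x_b)=x_b+b$.*

*Proof.* Write $b=n[k,r]+m[0,L]$ with $\gcd(m,n)=1$, and let $\theta=m/n$. From $0<b_1+b_2=nk\le M$ we get $1\le n\le L$. From $0<b_2<nk$ we get $0<r+L\theta<k$. Thus $i=r+\lfloor L\theta\rfloor$ belongs to $\{0,\dots,k-1\}$.

Consider $t=iL+d$ with $0\le d<L$. The rule $\pi_t$ increases $y$ in the layers congruent to $0,\dots,i-1$ modulo $k$, and it keeps $y$ in those congruent to $i+1,\dots,k-1$. At $[i,y]$, it increases $y$ exactly if $y\bmod L<d$. Therefore

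$$\pi_t^k[i,y]=[i,g(y)]+[k,r],\qquad g(y)=y+\lfloor L\theta\rfloor+\mathbf 1_{\{y\bmod L<d\}}.\tag{6}$$

It suffices to find $d$ with $g^n(0)=mL$, since we can then take $x_b=[i,0]$.

For $\sigma\in\frac1n\mathbb Z$, define

$$Y(\sigma)=\sum_{j=1}^L\big(\lfloor\sigma-j\theta\rfloor-\lfloor-j\theta\rfloor\big).\tag{7}$$

Then $Y(0)=0$ and $Y(\sigma+1)=Y(\sigma)+L$. The increment $Y(\sigma)-Y(\sigma-\frac1n)$ counts the $j\in\{1,\dots,L\}$ with $\sigma-j\theta\in\mathbb Z$. There is at least one such $j$, because $\gcd(m,n)=1$ and $n\le L$. So $Y$ is strictly increasing. In particular, $Y(\sigma)\bmod L=Y(\{\sigma\})$, where $\{\sigma\}$ is the fractional part.

Put $d=Y(\{L\theta\})\in\{0,\dots,L-1\}$. Telescoping gives

$$Y(\sigma+\theta)-Y(\sigma)=\lfloor\sigma\rfloor-\lfloor\sigma-L\theta\rfloor=\lfloor L\theta\rfloor+\mathbf 1_{\{\sigma\}<\{L\theta\}}.$$

By strict monotonicity, $\{\sigma\}<\{L\theta\}$ is equivalent to $Y(\sigma)\bmod L<d$. Hence $g(Y(\sigma))=Y(\sigma+\theta)$, and so $g^n(0)=Y(m)=mL$. □

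We denote by $\Gamma_b$ the resulting path from $x_b$ to $x_b+b$. We construct these paths in each of the $S$ sectors.

*2.3.2. Common minimizers.* The paths are compatible in the following sense. Let $b^\perp$ be defined by $\langle b^\perp,x\rangle=\det(b,x)$.

**Lemma 2.3.** *For each $b\in B\cup\mathcal N$, there is $v\in V_{b^\perp}$ that is monotone along every path $\Gamma_{b'}$, $b'\in B$, and for which none of the functions $\nabla_av$, $a\in\mathcal N$, changes sign.*

*Proof.* For $b\in\mathcal N$, take $v=\det(b,\cdot)$. This works because each sector lies on one side of the line $\mathbb Rb$.

Now let $b\in B_s$. We use the coordinates of section 2.3.1, write $\pi=\pi_{t_b}$, and define

$$v(x)=\limsup_{j\to\infty}\det\big(b,\pi^j(x)\big).$$

We first check that $v$ is finite. The translates of $\Gamma_b$ by $\mathbb Zb$ form an orbit of $\pi$ which meets each layer once. The function $\det(b,\cdot)$ is bounded on this orbit. Every $x$ lies between two translates of the orbit by multiples of $[0,L]$, and its iterates stay between them. Moreover, $\det(b,\cdot)$ increases along each layer, since $\det(b,e_2-e_1)=b_1+b_2>0$. So $\det(b,\pi^j(x))$ is bounded in $j$.

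The definition gives $v\circ\pi=v$ and $v(x+\lambda)=v(x)+\det(b,\lambda)$ for $\lambda\in\Lambda$. Thus $v\in V_{b^\perp}$. Since $\pi$ preserves the order, $v$ is nondecreasing along each layer. As $\pi(x)$ is one of the points $x+e_1$ and $x+e_2$, we obtain

$$v(x+e_1)\le v(x)\le v(x+e_2),\quad\text{with equality for the step chosen by }\pi.\tag{8}$$

Let $b'\in B_s$ with $t_{b'}\ge t_b$. Every $e_1$-step of $\Gamma_{b'}$ starts at a point of rank at least $t_{b'}$, so it is also a step of $\pi$. By (8), $v$ is nondecreasing along $\Gamma_{b'}$. If instead $t_{b'}\le t_b$, every $e_2$-step of $\Gamma_{b'}$ is a step of $\pi$, and $v$ is nonincreasing along $\Gamma_{b'}$.

Finally, (8) shows that $v$ is nondecreasing along all integer vectors in the closed second quadrant, and nonincreasing along those in the closed fourth quadrant. The sectors with index larger than $s$ lie in the former, and those with smaller index lie in the latter. Each $a\in\mathcal N$ lies in one of these two quadrants. This proves the remaining assertions. □

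*2.3.3. Superposition.* Let $n_b(x,s)$ count the steps of $\Gamma_b$ that traverse, in either direction, a $\Lambda$-translate of the edge from $x$ to $x+a_s$. For the target density (5), we define

$$w_s(x)=\omega_s+M\sum_{b\in B}c_b\,n_b(x,s).\tag{9}$$

For $v\in V_\nu$, the differences $\nabla_{a_s}v$ are periodic. So the objective in (2) equals

$$\sum_s\frac{\omega_s}M\sum_{x\in G}|\nabla_{a_s}v(x)|+\sum_{b\in B}c_b\operatorname{Var}(v;\Gamma_b),\tag{10}$$

where Var is the total variation along the path. The mean of $\nabla_{a_s}v$ is $\langle\nu,a_s\rangle$, and the increment of $v$ along $\Gamma_b$ is $\langle\nu,b\rangle$. Hence (10) is at least $\psi(\nu)$, and $\varphi_w\ge\psi$.

By lemma 2.3, equality holds at $\nu=\pm b^\perp$ for all $b\in B\cup\mathcal N$. These rays divide the plane into cones of angle less than $\pi$, and $\psi$ is linear on each cone. Since $\varphi_w$ is convex and positively homogeneous, $\varphi_w\le\psi$ on each cone. Thus $\varphi_w=\psi$, which completes the proof of theorem 2.1. □

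### 2.4. The least anisotropy for a square period

We use an elementary fact about polygons.

**Lemma 2.4.** *Let $X\subset\mathbb R^2$ be finite and span the plane. Let $\delta$ be the largest angle between consecutive lines $\mathbb Rb$, $b\in X\setminus\{0\}$. Then the minimum of $A$ over $\mathcal Z(X)$ is $1/\cos(\delta/2)$. It is attained by choosing one vector $b$ on each line and setting*

$$c_b=\frac{\tan(\delta_b^-/2)+\tan(\delta_b^+/2)}{2|b|},\tag{11}$$

*where $\delta_b^\pm$ are the angles to the two neighboring lines.*

*Proof.* Each $\psi\in\mathcal Z(X)$ is linear on a cone spanned by unit vectors $\nu,\nu'$ at angle $\delta$. Its value at the unit bisector is $(\psi(\nu)+\psi(\nu'))/(2\cos(\delta/2))$. This gives the lower bound.

The coefficients (11) give the support function of the polygon that is circumscribed about the unit circle and has sides parallel to the given lines. Its inradius is $1$ and its circumradius is $1/\cos(\delta/2)$. □

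Let $A^*(\mathcal N,\Lambda)$ be the infimum of $A$ over $\mathcal D(\mathcal N,\Lambda)$.

**Theorem 2.5.** *For every integer $T\ge1$,*

$$A^*(\mathcal N_4,T\mathbb Z^2)=\rho(T-1),\qquad A^*(\mathcal N_8,T\mathbb Z^2)=\rho(T).$$

*Both values are attained by strictly positive weights. For the knight-move system,*

$$\rho(2T)\le A^*(\mathcal N_{16},T\mathbb Z^2)\le\rho(T+1).$$

*Proof.* By theorem 2.1 and lemma 2.4, we only have to compute angles. Let $b,b'$ be primitive integer vectors in consecutive directions of $\mathbb Z^2\cap TP$. Up to sign, they lie in a common triangle $T\Delta_s$, and $b+b'\notin T\Delta_s$. The triangle with vertices $0,b,b'$ contains no further lattice point, so $|\det(b,b')|=1$. The angle between $b$ and $b'$ is therefore $\operatorname{arccot}\langle b,b'\rangle$.

For $\mathcal N_4$, we may work in the first quadrant. The neighbor of $(1,0)$ is $(T-1,1)$, with inner product $T-1$. The situation at $(0,1)$ is symmetric. For all other pairs, the coordinates are positive, so $b_jb_j'\ge b_j+b_j'-1$ for $j=1,2$. Hence $\langle b,b'\rangle\ge\|b+b'\|_1-2\ge T-1$.

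For $\mathcal N_8$, we may work between $(1,0)$ and $(1,1)$. There $b_1+b_1'\ge T+1$, so $\langle b,b'\rangle\ge b_1b_1'\ge T$. Equality holds for $(1,0)$ and $(T,1)$.

In both cases, the coefficients (11) of the directions $a_s$ are positive. So the weights (9) are positive.

For $\mathcal N_{16}$, we again work between $(1,0)$ and $(1,1)$. The vector $b+b'$ is a sum of at least $T+1$ generators of its sector, and $(2,1)$ occurs among them. Thus $b_1+b_1'\ge T+2$ and $\langle b,b'\rangle\ge T+1$, which gives the upper bound. For the lower bound, note that $TK\subset[-2T,2T]^2$ contains no integer direction strictly between $(1,0)$ and $(2T,1)$. □

For $T=1$, the two bounds for $\mathcal N_{16}$ coincide. For $T\ge2$, we do not determine its exact optimum.

### 2.5. Other period lattices

We next ask whether a cell of another shape does better with the same number of pixels. Let $|K^\circ|$ be the area of the polar body of $K$.

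**Theorem 2.6.** *For every neighborhood system and every $\Lambda$ of index at most $M$,*

$$A^*(\mathcal N,\Lambda)\ge\rho\big(2\sqrt{M/|K^\circ|}\big).$$

*For $\mathcal N_4$, $\mathcal N_8$ and $\mathcal N_{16}$, this bound is $\rho(\sqrt M)$, $\rho(\sqrt{2M})$ and $\rho(\sqrt{6M})$, respectively. The first two bounds are asymptotically sharp: minimizing over all $\Lambda$ of index at most $M$ gives*

$$\min_\Lambda A^*(\mathcal N_4,\Lambda)=1+\frac1{8M}+O(M^{-3/2}),\qquad\min_\Lambda A^*(\mathcal N_8,\Lambda)=1+\frac1{16M}+O(M^{-3/2}).$$

*Proof.* Since $\rho$ is decreasing, we may assume for the lower bound that the index equals $M$. Put $\kappa=2\sqrt{M/|K^\circ|}$. The body $\kappa K^\circ$ has area $4M$, so it contains a nonzero $b\in\Lambda$ by Minkowski's theorem. Every $b'\in\Lambda\cap MK$ outside $\mathbb Rb$ satisfies

$$|\det(b,b')|\ge M,\qquad|\langle b,b'\rangle|\le\kappa M.$$

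So its line makes an angle of at least $\operatorname{arccot}\kappa$ with $\mathbb Rb$. Theorem 2.1(i) and lemma 2.4 give the bound. The three polar bodies have areas $4$, $2$ and $2/3$.

For sharpness with $\mathcal N_4$, apply theorem 2.5 with $T=\lfloor\sqrt M\rfloor$.

For $\mathcal N_8$, let $T=\lfloor\sqrt{M/2}\rfloor$, and let $\Lambda$ be generated by $(T,T)$ and $(-T,T)$. Its index is $2T^2$. By theorem 2.1, the available directions are those of $p(1,1)+p'(-1,1)$ with integers $|p|+|p'|\le2T$. Up to a rotation by $\pi/4$, these are the directions of $\mathcal N_4$ with period $2T$. Hence $A^*(\mathcal N_8,\Lambda)=\rho(2T-1)$. The expansion of $\rho$ completes the proof. □

### 2.6. Convergence

We verify that (2) is the length density of the limit of (1). The argument follows standard lines.

Let $\Omega=(0,1)^2$ and $1/h\in\mathbb N$. We identify an image $u:\{0,\dots,1/h-1\}^2\to[0,1]$ with a piecewise constant function on $\Omega$. The sum in (1) runs over the edges inside the image, and $F_h=\infty$ on all other functions. For $u\in SBV(\Omega)$ with jump set $J_u$ and normal $\nu_u$, we let

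$$F(u)=\int_\Omega\sum_s\alpha_s\langle\nabla u,a_s\rangle^2\,dx+\gamma\int_{J_u}\varphi_w(\nu_u)\,d\mathcal H^1.$$

Outside $SBV(\Omega)$, we put $F=\infty$.

**Theorem 2.7.** *Assume that $\mathcal N$ contains the two axial unit vectors and that all weights are positive. Then $F_h$ Γ-converges to $F$ in $L^1(\Omega;[0,1])$.*

We use two published results.

(a) For constant positive weights, the theorem holds, with any square in place of $\Omega$ (Chambolle [6]).

(b) Let $u\in SBV(\Omega)$ be bounded, with $\nabla u\in L^2$ and $\mathcal H^1(J_u)<\infty$. Then there are $u_j\to u$ in $L^1$ with $\nabla u_j\to\nabla u$ in $L^2$ and $\limsup_j\int_{J_{u_j}}\varphi_w(\nu_{u_j})\le\int_{J_u}\varphi_w(\nu_u)$. Up to a null set, $J_{u_j}$ is a finite union of segments, and $u_j$ is smooth with bounded derivatives off their closure (Cortesani and Toader [9]).

*Proof.* We start with the lower bound. Let $u_h\to u$ in $L^1$ with bounded energies, and pass to a subsequence realizing the lower limit. Let $\mu_h$ be the measure that places each term of (1) at the point $hx$. We may assume that $\mu_h$ converges weakly* to a measure $\mu$.

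We compare with the constant weights $\min_xw_s(x)$ and apply (a), on $\Omega$ and on its subsquares. This shows that $u\in SBV(\Omega)$ and $\mathcal H^1(J_u)<\infty$. It also shows that the absolutely continuous part of $\mu$ has density at least $\sum_s\alpha_s\langle\nabla u,a_s\rangle^2$.

For the jump part, let $g:[0,1]\to[0,1]$ be smooth. On each edge, Young's inequality gives

$$\gamma hw_s|\nabla_{a_s}g(u_h)|\le\min\big(\gamma hw_s,\alpha_s|\nabla_{a_s}u_h|^2\big)+C_gh^2.\tag{12}$$

Let $z$ be admissible in (4), and let $0\le\zeta\in C_c^1(\Omega)$. Since $z$ is a circulation, we have for small $h$

$$\sum_{x,s}h\,\zeta(hx)z_s(x)\nabla_{a_s}g(u_h)(x)=\sum_{x,s}h\,g(u_h(x))\,z_s(x-a_s)\big(\zeta(hx-ha_s)-\zeta(hx)\big).$$

The rescaled periodic coefficients converge weakly* to their means. So the right-hand side tends to $-\int g(u)\langle\bar z,\nabla\zeta\rangle\,dx$. Together with (12), this gives the inequality of measures $\gamma\langle\bar z,Dg(u)\rangle\le\mu+C_g'\,dx$.

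We restrict it to $J_u$, oriented so that $u^+>u^-$. It follows that the density of $\mu$ with respect to $\mathcal H^1$ on $J_u$ is at least

$$\gamma\big(g(u^+)-g(u^-)\big)\langle\bar z,\nu_u\rangle.$$

Now let $\bar z$ run through the vertices of $W$. Let $g$ run through a countable family which contains, for each rational interval, a function rising from $0$ to $1$ within that interval. The supremum is $\gamma\varphi_w(\nu_u)$. The bulk and jump parts are mutually singular, so $\liminf F_h(u_h)\ge\mu(\Omega)\ge F(u)$.

We turn to the upper bound. Truncation to $[0,1]$ does not increase $F_h$. By (b) and a diagonal argument, it is therefore enough to treat $u$ that is smooth, with bounded derivatives, off a finite union $\Sigma$ of segments. We may assume that the segments meet only at their endpoints.

Fix a small $\varepsilon>0$, and shorten each segment $I$ by $\varepsilon$ at both ends. Thicken the shortened segments in the normal direction to disjoint rectangles $Q_I\subset\Omega$ that meet $\Sigma$ nowhere else. On the two halves of $Q_I$, the function $u$ agrees with Lipschitz functions $u^\pm$ defined on the plane.

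Let $I$ lie on the line $\langle\nu,\cdot\rangle=c$, where the unit vector $\nu$ points to the side of $u^+$. Let $v$ minimize (2). For $\tau\in[0,h^{-1/2}]$ and $hx\in Q_I$, we set

$$u_h(x)=\begin{cases}u^+(hx),&\text{if }v(x)>c/h+\tau,\\u^-(hx),&\text{otherwise.}\end{cases}$$

Outside the rectangles, we sample $u$, with arbitrary values in $[0,1]$ on $\Sigma$. Since $v-\langle\nu,\cdot\rangle$ is bounded, $u_h$ differs from the samples of $u$ only in strips of width $O(\sqrt h)$. Hence $u_h\to u$ in $L^1$.

We integrate over $\tau$ the total weight of the edges in $Q_I$ that cross the level $c/h+\tau$. The integral is at most the sum of $w_s|\nabla_{a_s}v|$ over a rectangle with sides $|I|/h+O(1)$ and $h^{-1/2}+O(1)$. By periodicity, this sum is at most

$$\varphi_w(\nu)\big(|I|/h+O(1)\big)\big(h^{-1/2}+O(1)\big).$$

So we can choose $\tau$ such that the crossing edges contribute at most $\gamma\varphi_w(\nu)|I|+o(1)$ to $F_h$.

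There are $O(\varepsilon/h+h^{-1/2})$ edges at the removed pieces of $\Sigma$ and at the ends of the strips. They contribute $O(\varepsilon+\sqrt h)$. On all remaining edges, $|\nabla_{a_s}u_h|=O(h)$, and their contribution tends to the bulk integral by dominated convergence. Thus $\limsup F_h(u_h)\le F(u)+O(\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. □

A data term that is continuous on $L^1(\Omega;[0,1])$ can be added without affecting the Γ-convergence.

### 2.7. Complete algorithm for rows and columns

For $\Lambda=T\mathbb Z^2$, we have $k=L=T$ and $r=0$. Algorithm 1 evaluates (9) for the optimal density on $\mathcal N_4$. It takes $O(T^4)$ operations and does not depend on the image.

**Algorithm 1.** Optimal $T$-periodic weights on rows and columns.

1. Compute the coefficients $c_b$ from (11) for the primitive integer directions with $\|b\|_1\le T$.
2. Initialize all weights with $c_{(1,0)}$.
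3. For each coprime pair $b_1,b_2\ge1$ with $b_1+b_2\le T$:
   - Set $\theta=b_2/(b_1+b_2)$, $i=\lfloor T\theta\rfloor$ and $t=iT+Y(T\theta-i)$, with $Y$ from (7).
   - Start at $x=(i,0)$ and take $T(b_1+b_2)$ steps. Step by $e_2$ if $T\,((x_1+x_2)\bmod T)+(x_2\bmod T)<t$, and by $e_1$ otherwise.
   - Modulo $T$, add $Tc_b$ to the weight of each traversed edge, and to the weight of its image under $(x_1,x_2)\mapsto(-x_2,x_1)$.

Table 1 lists the optimal values.

| $T$ | 1 | 2 | 3 | 4 | 8 | 16 |
|---|---|---|---|---|---|---|
| $\mathcal N_4$ | 1.4142 | 1.0824 | 1.0275 | 1.0131 | 1.0025 | 1.0006 |
| $\mathcal N_8$ | 1.0824 | 1.0275 | 1.0131 | 1.0075 | 1.0019 | 1.0005 |

**Table 1.** The least anisotropy for period $T$, rounded to four decimals.

## 3. Application to the knight-move discretization

### 3.1. Two directions in place of eight

The axial, diagonal and knight-move weights of [11] are

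$$\omega_{\rm a}=\sqrt5-2,\qquad\omega_{\rm d}=\sqrt5-\tfrac32\sqrt2,\qquad\omega_{\rm k}=\tfrac12\big(1+\sqrt2-\sqrt5\big).$$

These are the coefficients (11) for $\mathcal N_{16}$, so they are optimal among constant weights on that system. The directions of $\mathcal N_{16}$ are exactly the primitive directions with $\|b\|_1\le3$. Hence algorithm 1 with $T=3$ reproduces their density. With rows indexed by $x_2=0,1,2$ and columns by $x_1=0,1,2$, it returns

$$w_1=\omega_{\rm a}+3\omega_{\rm d}\begin{pmatrix}0&0&0\\1&1&1\\1&1&1\end{pmatrix}+3\omega_{\rm k}\begin{pmatrix}0&2&4\\3&2&1\\3&2&1\end{pmatrix},\qquad
w_2=\omega_{\rm a}+3\omega_{\rm d}\begin{pmatrix}0&2&0\\0&0&2\\0&2&0\end{pmatrix}+3\omega_{\rm k}\begin{pmatrix}2&3&1\\2&0&4\\2&3&1\end{pmatrix}.\tag{13}$$

Here $\omega_{\rm a}$ is added to every entry. All eighteen weights lie between $0.23$ and $2$.

**Corollary 3.1.** *Consider (1) on $\mathcal N_4$ with the weights (13) and $\alpha_1=\alpha_2=(3+2\sqrt2-2\sqrt5)\,\alpha$. In $L^1(\Omega;[0,1])$, it has the same Γ-limit as the eight-direction regularizer of [11] with quadratic variation and parameters $\gamma h$ and $\alpha$. No smaller square period on $\mathcal N_4$ gives this length density. For every $T\ge4$, algorithm 1 gives a limit with the same bulk term and strictly smaller anisotropy.*

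*Proof.* The length densities agree by section 2.3.3. The bulk terms agree because, on $\mathcal N_{16}$,

$$\sum_s\omega_s\langle\xi,a_s\rangle^2=(\omega_{\rm a}+2\omega_{\rm d}+10\omega_{\rm k})|\xi|^2=(3+2\sqrt2-2\sqrt5)|\xi|^2.$$

So theorem 2.7 gives the first claim. The other two follow from theorem 2.5, since $\rho$ is strictly decreasing. □

### 3.2. The univariate subproblems

In (1), only the jump penalty varies along a row or a column. Consequently, the segment errors $\varepsilon_{l,r}$ of [11, section 2.3] are unchanged. The dynamic program for the optimal value $E_r$ on the first $r$ samples becomes

$$E_r=\min\Big(\varepsilon_{1,r},\ \min_{2\le l\le r}\big(E_{l-1}+\gamma_{l-1}+\varepsilon_{l,r}\big)\Big),$$

where $\gamma_{l-1}$ is the penalty for a jump between the samples $l-1$ and $l$. It remains exact and takes quadratic time and linear memory.

The splitting of [11] can therefore be run with $S=2$. An iteration then needs two sweeps instead of eight, and three multiplier arrays instead of 36, whatever the period.

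## 4. Conclusion and outlook

We have determined all length densities that nonnegative weights with a given period lattice produce on the planar four- and eight-neighborhoods. This gave the exact least anisotropy for every square period, and the sharp asymptotics over all cell shapes. In particular, rows and columns with period three reproduce the limit of the knight-move discretization.

These results concern the limit of fine grids. Structures that are no larger than a period cell see the individual weights, and we have not studied this effect experimentally. The exact optimum for the knight-move system with $T\ge2$ remains open, as does the corresponding problem for volume data.
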